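\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\bH}{\mathbb H}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{Solving the MARE away from Resonance at a Rate Bounded Independently of the Input Matrix and the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified algebraic Riccati equation (MARE) with characteristic parameter $\gamma$ can be solved through a sequence of standard Riccati equations in which only the input weighting changes. This paper bounds the speed of that iteration, assuming stabilizability, detectability, a positive definite input weight and an input matrix of full column rank. The iteration converges from every positive definite weighting whenever the MARE is solvable. For one input, $n$ states and $\gamma$ above the critical value $\gamma_c$, its convergence factor $\rho$ satisfies
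$\gamma(1-\rho)\ge 1-[(1-\gamma)/(1-\gamma_c)]^{1/(\pi n+1)}$, and the constant $\pi$ is best possible. For several inputs, every solvable MARE satisfies $1-\rho\ge c\,\delta^n$. Here $c>0$ depends only on $n$ and $\gamma$, and the margin $\delta$, which is computed from the unstable eigenvalues, vanishes only at finitely many resonant values of $\gamma$. The exponent $n$ is best possible for $n\ge3$. At a resonant value above the spectral-radius threshold, no bound in terms of the spectrum exists for systems with $n$ inputs. Away from resonance, similar bounds control the effect of Q-learning errors when the model is unavailable.
\end{abstract}

\section{Introduction}
When the input of a linear plant arrives only with probability $\gamma$, the discrete-time algebraic Riccati equation (DARE) of optimal control is replaced by the modified algebraic Riccati equation (MARE). Its dual appears in Kalman filtering with intermittent observations \cite{Sinopoli,Schenato}. A stabilizing solution exists only for $\gamma$ above a critical value $\gamma_c$, and existence conditions are given in \cite{Elia,Schenato,ZhengQiu}.

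Vargas and Gonz\'alez \cite{Vargas} wrote the MARE as a DARE whose input weighting depends on the solution, and derived an iteration on that weighting. Yan, Gao, Feng and Liu \cite{Yan} carried out each step by Q-learning (QL) \cite{Bradtke}, so that no model is needed. They proved convergence from any positive weighting for one input. For several inputs they proved convergence from a sufficiently large multiple of the identity, provided that $\gamma$ exceeds an estimate $\bar\gamma$ of $\gamma_c$. They give no rate, and they point out that accumulated QL errors may prevent convergence. For general stochastic Riccati equations, the Riccati recursion converges linearly \cite{GuoLiang}, and an iteration on standard equations converges monotonically in continuous time \cite{Huang}. To our knowledge, the available rates for such fixed-point iterations involve the unknown solution, and they may degenerate as the weights or the input matrix vary.

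This paper extends the theorems of \cite{Yan} to every solvable MARE and every initial weighting. Its main contribution is a bound on the rate that does not involve the input matrix, the weights or the eigenvectors of the plant. For one input we find the worst case asymptotically, constant included (Theorem \ref{T1}). For several inputs a bound of this kind holds except at finitely many resonant values of $\gamma$, which can lie well above $\gamma_c$ (Theorem \ref{T2}). Neither the exceptions nor the exponent in the bound can be improved in general (Theorem \ref{T3}). We also bound the effect of the QL errors (Theorem \ref{T4}).

The proofs use several classical ideas: Thompson's metric \cite{Thompson}, the sensitivity integral \cite{SungHara}, the link between mean-square stability and $H_2$ norms \cite{Elia}, and a level-set argument of Cheeger type \cite{LawlerSokal}. The first step of Lemma \ref{L3} is a potential-theoretic form of the Remez inequality on the circle \cite{Remez}. The resonance margin plays a role similar to that of the weight margin in scaling problems \cite{BFGOWW}.

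Section 2 sets up the problem and Section 3 proves the rates. Section 4 treats inexact QL. Section 5 works out an example, and Section 6 concludes.

Notations: $\succeq$ is the order of symmetric matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For $P,P'\succ0$, the Thompson distance $d(P,P')$ is the least $t\ge0$ with $e^{-t}P'\preceq P\preceq e^tP'$. An integral $\int f$ without limits is the mean of $f$ over the unit circle. $\Log$ is the principal logarithm. A list of complex numbers is self-conjugate if conjugation permutes it.

\section{Problem formulation}
Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $Q\succeq0$, $R\succ0$ and $0<\gamma<1$. The MARE is
\begin{equation}\label{mare}
X=A^TXA-\gamma A^TXB(B^TXB+R)^{-1}B^TXA+Q .
\end{equation}
As in \cite{Yan}, we always assume that $(A,B)$ is stabilizable, $(A,\sqrt Q)$ is detectable and $B$ has full column rank. Put
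\[
p=1-\gamma,\qquad \nu=p/\gamma,\qquad \ell=\ln(1/p).
\]
The eigenvalues of $A$ are $\lambda_1,\dots,\lambda_n$, and $\mathcal U=\{i:|\lambda_i|>1\}$. We call \eqref{mare} \emph{solvable} if it has a solution $X\succeq0$. For $m=1$ this holds exactly when $\gamma>\gamma_c=1-\prod_{i\in\mathcal U}|\lambda_i|^{-2}$. For $m=n$ it holds when $p\max_i|\lambda_i|^2<1$ \cite{Elia,Sinopoli,Schenato}.

For $\Omega\succ0$, let $X(\Omega)$ be the unique positive semidefinite solution of the DARE
\begin{equation}\label{dare}
X=A^TXA-A^TXB(B^TXB+\Omega)^{-1}B^TXA+Q .
\end{equation}
It is the optimal cost matrix for the weights $(Q,\Omega)$. With $H=\Omega+B^TX(\Omega)B$ and $K=H^{-1}B^TX(\Omega)A$, the matrix $A_K=A-BK$ is Schur stable \cite{LR}. The iteration of \cite{Vargas,Yan} is
\begin{equation}\label{iter}
\Omega_{k+1}=F(\Omega_k),\qquad F(\Omega)=R/\gamma+\nu B^TX(\Omega)B .
\end{equation}
Our aim is to bound the number of DAREs that it needs.

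We call $\gamma$ \emph{resonant} for $m$ inputs if
\begin{equation}\label{res}
\gamma=1-\prod_{i\in J}|\lambda_i|^{-2/r}
\end{equation}
for an integer $1\le r\le m$ and a set $J\subseteq\mathcal U$ such that $(\lambda_i)_{i\in J}$ is self-conjugate. There are at most $m2^n$ resonant values. The \emph{resonance margin} is
\begin{equation}\label{delta}
\delta=\inf\Big\{\Big|r\ell-\sum_{i\in J}\ln|\mu_i|^2\Big|+2\sum_{i\in J}\big|\Log(\mu_i/\lambda_i)\big|\Big\},
\end{equation}
where $1\le r\le m$, the set $J\subseteq\mathcal U$ may be empty, and $(\mu_i)_{i\in J}$ is any self-conjugate list of nonzero numbers. The margin vanishes exactly when $\gamma$ is resonant. It is $m$-Lipschitz as a function of $\ell$, and
\begin{equation}\label{delta0}
\min_{r,J}\Big|r\ell-\sum_{i\in J}\ln|\lambda_i|^2\Big|\le\delta\le\ell .
\end{equation}
The first inequality is an equality when the unstable eigenvalues are real. For $m=1$ and $\gamma>\gamma_c$ we have $\delta=\ln[(1-\gamma_c)/(1-\gamma)]$.

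\section{Convergence rate of the iterative method}
We first reduce the global behavior of \eqref{iter} to one number attached to its fixed point. We then bound that number for one input and for several inputs. For $\Omega\succ0$ define
\[
\cL_\Omega(\Delta)=\nu\sum_{j\ge0}(KA_K^jB)^T\Delta\,(KA_K^jB),\qquad
S(w)=I-wK(I-wA_K)^{-1}B .
\]
The first lemma collects standard facts in the form needed here.

\begin{Lemma}\label{L1}
(a) The maps $X(\cdot)$ and $F$ are real analytic and monotone. For $c\ge1$ they satisfy $X(c\Omega)\preceq cX(\Omega)$ and $F(c\Omega)\preceq cF(\Omega)$. The derivative of $F$ at $\Omega$ is $\cL_\Omega$, and for all $\Sigma\succ0$,
\begin{equation}\label{tangent}
F(\Sigma)\preceq F(\Omega)+\cL_\Omega(\Sigma-\Omega),\qquad \cL_\Omega(\Omega)\preceq F(\Omega)-R/\gamma .
\end{equation}

(b) The MARE is solvable if and only if $F(\Omega)\preceq\Omega$ for some $\Omega\succ0$. In that case $F$ has a unique fixed point $\Omega_\gamma$, and $\cL=\cL_{\Omega_\gamma}$ has spectral radius $\rho<1$. The only positive semidefinite solution is $X_\gamma=X(\Omega_\gamma)$, and it is mean-square stabilizing. If the MARE is not solvable, then $\|\Omega_k\|\to\infty$ for every $\Omega_0\succ0$.

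(c) If $\Omega_\gamma=I$, then $V=\sqrt p\,S$, formed at $\Omega_\gamma$, satisfies $\|V(w)\|\le1$ for $|w|=1$, and
\begin{equation}\label{V}
\Delta-\int V^*\Delta V=\gamma\big(\Delta-\cL(\Delta)\big),\qquad
\det V(w)=p^{m/2}\,\frac{\det(I-wA)}{\det(I-wA_K)} .
\end{equation}
\end{Lemma}
\pf (a) Monotonicity and the scaling inequalities follow from the optimal-cost interpretation. Analyticity follows from the implicit function theorem, because $A_K$ is Schur stable. Using the gain $K$ with the weights $(Q,\Sigma)$ gives
\[
X(\Sigma)\preceq\sum_{j\ge0}(A_K^j)^T(Q+K^T\Sigma K)A_K^j ,
\]
with equality at $\Sigma=\Omega$. This proves \eqref{tangent} and identifies the derivative.

(b) If $\Omega=R/\gamma+\nu B^TXB$, then $B^TXB+\Omega=(B^TXB+R)/\gamma$, so \eqref{mare} and \eqref{dare} coincide. Hence solutions $X\succeq0$ correspond to fixed points of $F$. If $F(\Omega)\preceq\Omega$, the iterates from $\Omega$ decrease and stay above $R/\gamma$, so they converge to a fixed point. If there is no fixed point, the iterates from $R/\gamma$ increase without bound. Since $\Omega_1\succeq R/\gamma$, it follows that $\|\Omega_k\|\to\infty$.

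At a fixed point, $\cL$ preserves the order and $\cL(\Omega_\gamma)\prec\Omega_\gamma$, so $\rho<1$. Another fixed point $\Sigma$ satisfies $\Sigma-\Omega_\gamma\preceq\cL(\Sigma-\Omega_\gamma)$. Iterating gives $\Sigma\preceq\Omega_\gamma$, and equality follows by symmetry.

The gain of the MARE is $K/\gamma$, and its second-moment operator is
\[
\mathcal M(P)=pA^TPA+\gamma(A-BK/\gamma)^TP(A-BK/\gamma)=A_K^TPA_K+\nu K^TB^TPBK .
\]
Take $P=\sum_j(A_K^j)^T(K^T\Omega_\gamma K+tI)A_K^j$ with $t>0$ small. Then $\nu B^TPB=\cL(\Omega_\gamma)+O(t)\preceq\Omega_\gamma$. Thus $P-\mathcal M(P)\succeq tI$, which proves mean-square stability.

(c) Equation \eqref{dare} says that, for all complex $x$ and $u$,
\[
x^*Qx+u^*\Omega u+(Ax+Bu)^*X(Ax+Bu)=x^*Xx+(u+Kx)^*H(u+Kx).
\]
For $|w|=1$ put $x=w(I-wA_K)^{-1}Bv$ and $u=S(w)v$. Then $u+Kx=v$ and $Ax+Bu=x/w$, and we obtain the return difference identity
\begin{equation}\label{rdi}
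x^*Qx+v^*S(w)^*\Omega S(w)v=v^*Hv .
\end{equation}
The fixed-point equation can be written as
\begin{equation}\label{fix}
\Omega_\gamma=R+pH .
\end{equation}
For $\Omega_\gamma=I$, these two relations give $V^*V\preceq pH\preceq I$. Parseval's identity gives $\int V^*\Delta V=p\Delta+\gamma\cL(\Delta)$. The formula for $\det V$ follows from $\det(I-MN)=\det(I-NM)$.
\epf

By part (a), $d(\Omega,\Omega_\gamma)\le\varepsilon$ implies $e^{-\varepsilon}X_\gamma\preceq X(\Omega)\preceq e^\varepsilon X_\gamma$. We write $d_k=d(\Omega_k,\Omega_\gamma)$ and call $\rho$ the \emph{convergence factor}. It limits the speed from the first step on. Indeed, for $\Omega_0=\Omega_\gamma/2$, \eqref{tangent} gives $\Omega_\gamma-\Omega_k\succeq\frac12\cL^k(\Omega_\gamma)$, and hence $d_k\ge\rho^k/2$.

For a solvable MARE define
\[
\Theta=\lambda_{\max}\big(\Omega_\gamma^{-1}\,(\mathrm{id}-\cL)^{-1}(\Omega_\gamma)\big).
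\]
The matrix $P=(\mathrm{id}-\cL)^{-1}(\Omega_\gamma)\succ0$ satisfies $\cL(P)\preceq(1-1/\Theta)P$, so $\rho\le1-1/\Theta$. Equality holds for $m=1$. A change of input coordinates does not affect $\rho$ or $\Theta$, so we may assume $\Omega_\gamma=I$ when estimating them.

For real $s$, the map $e^sF$ is the map \eqref{iter} of another MARE with the same $A$, $B$ and $Q$. We call it MARE$_s$. Its parameter is $\gamma_s=1/(1+\nu e^s)$ and its input weight is $e^s\gamma_sR/\gamma$. Quantities that belong to it carry the index $s$. Since $\ell_s=\ln(1+e^{-s}/\nu)$,
\begin{equation}\label{ells}
|\ell_s-\ell|\le|s| .
\end{equation}
We call $N\ge1$ \emph{admissible} if $\Theta_s\le N$ for every $|s|\le1/N$ at which MARE$_s$ is solvable.

\begin{Lemma}\label{L2}
Let $N$ be admissible, and let MARE$_s$ be solvable for some $|s|\le1/N$. Then it is solvable for all such $s$, and $\rho\le1-1/N$. Every positive definite sequence with $d(\Omega_{j+1},F(\Omega_j))\le\eta$ for all $j$ satisfies
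\begin{equation}\label{global}
d_k\le N(\eta+d_0/k)\qquad\text{whenever $k\ge1$ and the right side is at most }1 .
\end{equation}
If $0<\varepsilon\le1$ and $\eta\le\varepsilon/(4N)$, then $d_k\le\varepsilon$ for all
\begin{equation}\label{count}
k\ge k_*(N,\varepsilon):=\lceil4N\rceil\big(\lceil d_0\rceil+\lceil\log_2(1/\varepsilon)\rceil\big).
\end{equation}
\end{Lemma}
\pf By Lemma \ref{L1}(b) and the implicit function theorem, the set of $s$ at which MARE$_s$ is solvable is open. On it the fixed point $\Omega(s)$ of $e^sF$ is smooth, with $\Omega'(s)=(\mathrm{id}-\cL_s)^{-1}(\Omega(s))$. For $|s|\le1/N$ this gives $0\preceq\Omega'(s)\preceq N\Omega(s)$. On any interval of solvability inside $[-1/N,1/N]$ we therefore have
\begin{equation}\label{lip}
\Omega(s)\preceq\Omega(t)\preceq e^{N(t-s)}\Omega(s)\qquad(s\le t).
\end{equation}
So $\Omega(s)$ has positive definite limits at the ends of the interval, and these limits are fixed points. Solvability thus extends to all of $[-1/N,1/N]$. In particular $\rho\le1-1/\Theta\le1-1/N$.

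Let $s=\eta+d_0/k\le1/N$ and $c_j=e^{d_0(1-j/k)}$. We claim that
\begin{equation}\label{sandwich}
c_j^{-1}\Omega(-s)\preceq\Omega_j\preceq c_j\Omega(s)\qquad(0\le j\le k).
\end{equation}
This is clear for $j=0$. If it holds for some $j<k$, then
\[
\Omega_{j+1}\preceq e^\eta c_jF(\Omega(s))=e^{\eta-s}c_j\Omega(s)=c_{j+1}\Omega(s),
\]
and the lower bound follows in the same way. The case $j=k$ and \eqref{lip} give \eqref{global}.

Now let $\eta\le\varepsilon/(4N)$. By \eqref{global}, $d_k\le1$ for $k\ge\lceil4N\rceil\lceil d_0\rceil$. Suppose that $d_j\le a$ with $\varepsilon\le a\le1$. Applying \eqref{global} from the index $j$ gives $d_k\le\varepsilon/4+a/4\le a/2$ for all $k\ge j+\lceil4N\rceil$. Using this $\lceil\log_2(1/\varepsilon)\rceil$ times proves the last assertion.
\epf

\subsection{Single-Input Case}
For one input, $V$ is a scalar function. Its geometric mean is fixed by $\gamma$ and $\gamma_c$, while its quadratic mean determines $\rho$. The next lemma compares the two means.

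\begin{Lemma}\label{L3}
Let $f\not\equiv0$ be a rational function of degree at most $n$, where $n\ge1$, and let $|f|\le1$ on the unit circle. Then
\[
\int\ln|f|^2\ \ge\ (\pi n+1)\ln\int|f|^2 .
\]
\end{Lemma}
\pf 1) Let $G$ be rational of degree at most $n$, and let $D$ be the normalized measure of the part of the circle where $|G|>1$. We first show that
\begin{equation}\label{level}
\int\ln^+|G|^2\le\pi n\ln\frac1{1-D}.
\end{equation}
We may assume $0<D<1$. Apart from finitely many points, the part of the circle where $|G|\le1$ is a finite union $\mathcal E$ of closed arcs. Let $g$ be the Green function of the complement of $\mathcal E$ in the Riemann sphere, extended by zero on $\mathcal E$. The maximum principle gives $\ln^+|G|\le\sum_i g(\cdot,z_i)$, where the $z_i$ are the poles of $G$, counted with multiplicity.

The function $g$ is invariant under reflection of both arguments in the circle. To bound $\int g(\cdot,z)$, it therefore suffices to consider $|z|\ge1$, including $z=\infty$. Then $g(\cdot,z)$ is positive and harmonic in the open disc, so $\int g(\cdot,z)\le g(0,z)$. By the maximum principle in $z$, it remains to bound $g(0,z)$ for $z$ on the circle and outside $\mathcal E$.

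Let $u$ be the Poisson integral of the indicator of the complement of $\mathcal E$ in the circle, and let $\tilde u$ be its harmonic conjugate with $\tilde u(0)=0$. The function $\phi=\exp(\frac{i\pi}2(u+i\tilde u))$ maps the disc into the first quadrant, and $\phi(0)=e^{i\pi D/2}$. It is purely imaginary on the arcs outside $\mathcal E$. By reflection, it extends to a holomorphic map from the complement of $\mathcal E$ into the upper half-plane. Green functions do not decrease under holomorphic maps \cite[Theorem 4.4.4]{Ransford}. With $\phi(z)=iy$, $y>0$, this gives
\[
g(0,z)\le\ln\Big|\frac{e^{i\pi D/2}+iy}{e^{i\pi D/2}-iy}\Big|
\le\operatorname{artanh}\sin\frac{\pi D}2
=\frac\pi2\int_0^D\frac{dt}{\cos(\pi t/2)}\le\frac\pi2\ln\frac1{1-D}.
\]
The last step uses $\cos(\pi t/2)\ge1-t$. Summing over the poles proves \eqref{level}.

2) Put $q=\pi n$, $a=\int|f|^2$ and $b=-\int\ln|f|^2$. Let $D(t)$ be the normalized measure of $\{-\ln|f|^2>t\}$. Then
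\[
b=\int_0^\infty D(t)\,dt,\qquad a=\int_0^\infty(1-D(t))e^{-t}dt .
\]
For $G=e^{-t/2}/f$, inequality \eqref{level} reads $\int_t^\infty D\le-q\ln(1-D(t))$. Equivalently,
\[
1-D(t)\le e^{-b/q}\psi(t),\qquad \psi(t)=\exp\Big(\frac1q\int_0^tD\Big).
\]
Hence $a\le e^{-b/q}\,\Xi$, where $\Xi=\int_0^\infty\psi(t)e^{-t}dt<\infty$. The function $D$ is nonincreasing and $\psi$ is nondecreasing. Integration by parts and Chebyshev's integral inequality therefore give
\[
\Xi=1+\frac1q\int_0^\infty D(t)\psi(t)e^{-t}dt\le1+\frac{1-a}q\,\Xi .
\]
Thus $1/\Xi\ge1-(1-a)/q\ge a^{1/q}$. It follows that $a^{q+1}\le e^{-b}$, as claimed.
\epf

\begin{Theorem}\label{T1}
Let $m=1$ and $\gamma>\gamma_c$, so that $\delta=\ln[(1-\gamma_c)/(1-\gamma)]$.

(a) For all $B$, $Q$ and $R$ that satisfy the standing assumptions,
\begin{equation}\label{rate1}
\frac{1-e^{-\delta/(\pi n+1)}}\gamma\ \le\ 1-\rho\ \le\ \frac{1-e^{-\delta}}\gamma .
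\end{equation}

(b) The number $N=1+(\pi n+2)/\delta$ is admissible. Hence, from every $\Omega_0>0$ and for $0<\varepsilon\le1$, the iteration \eqref{iter} reaches $d_k\le\varepsilon$ within $k_*(N,\varepsilon)$ steps.

(c) Fix $0\le\gamma_c<\gamma<1$. Let $\rho_n$ be the supremum of $\rho$ over all single-input MAREs with $n$ states and these two values. Then
\[
\lim_{n\to\infty}n(1-\rho_n)=\frac\delta{\pi\gamma}.
\]
\end{Theorem}
\pf (a) By \eqref{V}, $\gamma(1-\rho)=1-\int|V|^2$. The zeros of $V$ in the open disc are the numbers $1/\lambda_i$ with $i\in\mathcal U$, and $V(0)=\sqrt p$. Jensen's formula gives $\int\ln|V|^2=-\delta$. The left inequality is now Lemma \ref{L3}. The right one is the inequality between the geometric and arithmetic means.

(b) Since $1/(1-e^{-t})\le1+1/t$, part (a) gives $\Theta\le1+(\pi n+1)/\delta$. For $|s|\le1/N$, \eqref{ells} gives $\delta_s\ge\delta-1/N\ge\delta(\pi n+1)/(\pi n+2)$. Therefore $\Theta_s\le N$, and Lemma \ref{L2} applies with $\eta=0$.

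(c) Part (a) bounds the lower limit. For the upper limit, fix $\delta'>\delta$ and let $n$ be large. Put $k=n-2$ and $x=\delta'/(2k)$. With the Chebyshev polynomial $T_k$, define
\[
\Phi(e^{i\theta})=t\,T_k\Big(\frac x{\sin(\theta/2)}\Big)^2,\qquad 0<t\le k^{-2}.
\]
We have $T_k(y)\ge\frac12e^{k\operatorname{arcosh}y}$ for $y\ge1$, and $\int_0^1\operatorname{arcosh}(1/y)\,dy=\pi/2$. For $t=k^{-2}$, integration over $|\theta|<2x$ therefore yields
\[
\int\ln(1+\Phi)\ge2kx-\frac{4x}\pi\ln(2k)>\delta .
\]
By continuity we can decrease $t$ until $\int\ln(1+\Phi)=\delta-k^{-2}$.

By the Fej\'er--Riesz theorem, $\Phi(z)=|c(z)|^2/|z-1|^{2k}$ on the circle. Here $c$ is a real polynomial of degree at most $k$ with $c(1)\ne0$ and no zeros in $|z|>1$. Put $\lambda=(1-\gamma_c)^{-1/2}$ and
\[
G(z)=\frac{c(z)}{z(z-1)^k}\cdot\frac{\lambda z-1}{z-\lambda},
\]
where the last factor is replaced by $1/z$ if $\gamma_c=0$. Let $(A,B,C)$ be the controllable canonical realization of $G$ of order $n$, and let $Q=C^TC$. No pole of modulus at least one is cancelled, so the system is detectable. Its critical value is $\gamma_c$, and $|G|^2=\Phi$ on the circle.

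Take $\Omega=1$. Identity \eqref{rdi} reads $|S|^2(1+\Phi)=H$, and Jensen's formula gives $\int\ln|S|^2=\ln\lambda^2$. Hence $pH=e^{-1/k^2}$. We choose $R=1-pH>0$, so that $\Omega_\gamma=1$ by \eqref{fix}. Since $\Phi\le k^{-2}$ wherever $|\sin(\theta/2)|\ge x$,
\[
\gamma(1-\rho)=1-pH\int\frac1{1+\Phi}\le\frac2{k^2}+\frac2\pi\arcsin x=\frac{\delta'+o(1)}{\pi n}.
\]
Letting $\delta'\downarrow\delta$ completes the proof.
\epf

\begin{Remark}
Theorem \ref{T1} also gives a guaranteed margin for the optimal controller. The rescaled gain $K/\gamma'$ is mean-square stabilizing at the arrival probability $\gamma'$ if $(1-\gamma')\int|S|^2<1$ \cite{Elia}. By Lemma \ref{L3}, this holds whenever $1-\gamma'<p\,e^{\delta/(\pi n+1)}$. No gain can go beyond $1-\gamma'=p\,e^\delta$. On a logarithmic scale, the optimal gain thus keeps at least the fraction $1/(\pi n+1)$ of the largest possible margin, whatever the weights.
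\end{Remark}

\subsection{Multi-Input Case}
For several inputs, a large value of $\Theta$ forces $V$ to be almost block diagonal, with one almost unitary block. The determinant of that block then produces a near resonance.

\begin{Lemma}\label{L4}
For every $n$ and every compact interval $\mathcal I\subset(0,1)$ there is a constant $C_0$ such that $\Theta\,\delta^n\le C_0$ for every solvable MARE with $n$ states and $\gamma\in\mathcal I$.
\end{Lemma}
\pf We may assume $\delta>0$ and $\Omega_\gamma=I$. The positive constants $c_1,c_2,c_3$ below depend only on $n$ and $\mathcal I$.

1) \emph{An almost unitary block.} By \eqref{V}, the matrix $E=\gamma^{-1}(\mathrm{id}-\cL)^{-1}(I)\succ0$ satisfies
\begin{equation}\label{E}
E-\int V^*EV=I .
\end{equation}
After a real orthogonal change of inputs, $E=\diag(e_1,\dots,e_m)$ with $e_1\ge\dots\ge e_m$ and $e_1=\Theta/\gamma$. Put $e_{m+1}=0$ and choose $r$ with $e_r-e_{r+1}\ge e_1/m$. Partition $V$ into blocks $V_{11},V_{12},V_{21},V_{22}$, with $V_{11}$ of size $r\times r$, and set
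\[
\tau=r-\int\|V_{11}\|_F^2 .
\]
On the circle, the rows and columns of $V$ have norm at most one. Hence
\begin{equation}\label{off}
\int\|V_{21}\|_F^2\le\tau,\qquad\int\|V_{12}\|_F^2\le\tau .
\end{equation}
Let $b_j\in[0,1]$ be the mean of the squared norm of the first $r$ entries in row $j$ of $V$. Then $\sum_{j\le r}(1-b_j)=\tau$ and $\sum_{j>r}b_j\le\tau$. Adding the first $r$ diagonal entries of \eqref{E} gives
\[
r=\sum_{j\le r}(1-b_j)e_j-\sum_{j>r}b_je_j\ge(e_r-e_{r+1})\tau .
\]
Thus $\Theta\tau\le n^2$. It remains to bound $\tau$ below by a constant multiple of $\delta^n$. As $\delta\le\ell$, we may assume $\tau\le1/2$.

2) \emph{The determinant of the block.} Let $g=\det V$, $f=\det V_{11}$ and $h=\det V_{22}$, with $h=1$ if $r=m$. These functions are analytic on the closed unit disc. In the Leibniz expansion of $g-fh$, every term contains an entry of $V_{12}$ and an entry of $V_{21}$. By \eqref{off} and the Cauchy--Schwarz inequality, $\int|g-fh|\le n!\,\tau$. Cauchy's formula then gives
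\begin{equation}\label{close}
|g(w)-f(w)h(w)|\le\frac{n!\,\tau}{1-|w|}\qquad(|w|<1).
\end{equation}
Let $B_1$ consist of the first $r$ columns of $B$, and $K_1$ of the first $r$ rows of $K$. Then
\[
f(w)=p^{r/2}\,\frac{\det(I-w(A_K+B_1K_1))}{\det(I-wA_K)},
\]
so $f$ has real coefficients and degree at most $n$. The singular values of $V_{11}$ lie in $[0,1]$, so $1-|f|^2\le r-\|V_{11}\|_F^2$ on the circle. Hence $\int|f|^2\ge1-\tau$. Write the zeros of $f$ in the open disc, with multiplicity, as $1/\mu_j$. Jensen's formula and Lemma \ref{L3} give
\begin{equation}\label{jensen}
0\le r\ell-\sum_j\ln|\mu_j|^2=-\int\ln|f|^2\le2(\pi n+1)\tau .
\end{equation}

3) \emph{A lower bound for $g$.} Since $\delta\le\ell$, we can fix $c_1$ so that $\sigma=c_1\delta$ satisfies $\sigma\le\delta/(40n^2)$ and $\sigma\le1/(6n)$. For $i\in\mathcal U$ let $D_i$ be the open disc $|1-\lambda_iw|<\sigma$. Let $\mathcal R$ be the set of points with $|w|\le1-\sigma$ that lie in no $D_i$. We claim that
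\begin{equation}\label{lower}
(1-|w|)\prod_{i=1}^n|1-\lambda_iw|\ge c_2\sigma^n\qquad(w\in\mathcal R).
\end{equation}
Each of the $n+1$ factors is at least $\sigma$, so it suffices to bound one factor below by a constant. Suppose that $|\lambda_i|\ge e^{\ell/(4n)}$ for some $i$. Then $|1-\lambda_iw|\ge|w|-1/|\lambda_i|$, so
\[
(1-|w|)+|1-\lambda_iw|\ge1-e^{-\ell/(4n)},
\]
and one of these two factors is bounded below. If there is no such $i$, then \eqref{delta0} gives $\delta\ge\ell/2$, so $\sigma$ itself is bounded below. This proves \eqref{lower}. By \eqref{V} and the bound $|\det(I-wA_K)|\le2^n$, we obtain
\begin{equation}\label{glow}
|g(w)|\ge\frac{2^{-n}p^{n/2}c_2\sigma^n}{1-|w|}\qquad(w\in\mathcal R).
\end{equation}

4) \emph{Matching the zeros.} Suppose that $\tau\le c_3\sigma^n$. If $c_3$ is small enough, then $2(\pi n+1)\tau<\delta/2$, and \eqref{close} and \eqref{glow} give $|g-fh|<|g|$ on $\mathcal R$.

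Call a zero of $f$ \emph{deep} if its modulus is at most $1-3n\sigma$. A deep zero is not in $\mathcal R$, so it lies in a connected component $\mathcal C$ of $\bigcup_iD_i$. The diameter of $\mathcal C$ is at most $2n\sigma$. Hence $\mathcal C$ lies in $|w|\le1-\sigma$, and its boundary lies in $\mathcal R$. By Rouch\'e's theorem, $fh$ and $g$ have equally many zeros in $\mathcal C$. The zeros of $g$ in the open unit disc are the numbers $1/\lambda_i$ with $i\in\mathcal U$. We can therefore list the deep zeros as $(1/\mu_i)_{i\in J}$, with $J\subseteq\mathcal U$, so that $1/\mu_i$ and $1/\lambda_i$ lie in the same component.

In the metric $|\Log(w/w')|$, each $D_i$ has diameter at most $4\sigma$. Hence $|\Log(\mu_i/\lambda_i)|\le4n\sigma$ for $i\in J$. The list $(\mu_i)_{i\in J}$ is self-conjugate because $f$ is real. Each of the other zeros contributes at most $-2\ln(1-3n\sigma)\le12n\sigma$ to the sum in \eqref{jensen}. Definition \eqref{delta} now gives
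\[
\delta\le2(\pi n+1)\tau+12n^2\sigma+8n^2\sigma<\delta ,
\]
a contradiction. Thus $\tau>c_3c_1^n\delta^n$, and the lemma follows.
\epf

\begin{Theorem}\label{T2}
Let $1\le m\le n$.

(a) If the MARE is solvable, the iteration \eqref{iter} converges to $\Omega_\gamma$ from every $\Omega_0\succ0$. Otherwise it diverges from every $\Omega_0\succ0$.

(b) There is a constant $C$, depending only on $n$ and $\gamma$, such that $N=C\delta^{-n}$ is admissible whenever $\gamma$ is not resonant. Hence every solvable MARE with a nonresonant parameter satisfies
\[
\rho\le1-\delta^n/C ,
\]
and, from every $\Omega_0\succ0$ and for $0<\varepsilon\le1$, the iteration reaches $d_k\le\varepsilon$ within
\[
\lceil4C\delta^{-n}\rceil\big(\lceil d_0\rceil+\lceil\log_2(1/\varepsilon)\rceil\big)
\]
steps.
\end{Theorem}
\pf (a) If the MARE is solvable, then $\Theta_s$ is defined and continuous near $s=0$. Every sufficiently large $N$ is therefore admissible, and Lemma \ref{L2} gives convergence. The other case is contained in Lemma \ref{L1}(b).

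(b) Apply Lemma \ref{L4} with $\mathcal I=\{\gamma_s:|s|\le1\}$. Since $\delta\le\ell$, we can choose $C\ge2^nC_0$, depending only on $n$ and $\gamma$, so that $1/N\le\min\{1,\delta/(2n)\}$. For $|s|\le1/N$, \eqref{ells} and the Lipschitz property of $\delta$ give $\delta_s\ge\delta/2$. Hence $\Theta_s\le2^nC_0\delta^{-n}\le N$ whenever MARE$_s$ is solvable. The remaining assertions follow from Lemma \ref{L2}.
\epf

Part (a) removes the two restrictions of \cite[Theorem 2]{Yan}. In part (b), the matrices $B$, $Q$, $R$ and the eigenvectors of $A$ enter only through $d_0$, the logarithm of the factor by which the initial weighting is wrong. We next show that part (b) is sharp.

\begin{Theorem}\label{T3}
(a) Let $\lambda_1,\dots,\lambda_n$ be a self-conjugate list with $(1-\gamma)\max_i|\lambda_i|^2<1$. Consider all solvable MAREs with parameter $\gamma$, any number of inputs, and a matrix $A$ with these eigenvalues. The supremum of $\rho$ over this class is less than one if and only if $\gamma$ is not resonant for $n$ inputs.

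(b) For every $n\ge3$ and $\gamma\in(0,1)$ there is a family of solvable MAREs with $n$ states and two inputs along which $0<\delta\to0$ and $1-\rho=O(\delta^n)$.
\end{Theorem}
\pf (a) The margin is nonincreasing in $m$, so Theorem \ref{T2} settles the nonresonant case. Suppose that \eqref{res} holds, and put $k=|J|$. Since $|\lambda_i|^2<1/p$, we have $k>r$. Let $\Sigma=\diag(p^{-1/2}I_r,I_{k-r})$. For each $j\le k$, the product of the $j$ largest numbers $|\lambda_i|$ with $i\in J$ is at most the product of the $j$ largest diagonal entries of $\Sigma$, with equality for $j=k$.

For a self-conjugate list, these conditions guarantee a real matrix with the given eigenvalues and singular values. This is the real form of the Weyl--Horn theorem \cite{LiMathias}. After an orthogonal similarity, that matrix is $\Sigma U$ with $U$ orthogonal. Let $A$ be the direct sum of $\Sigma U$ and a real matrix with the remaining eigenvalues, and let $B=I_n$. With block diagonal weights the MARE decouples. The second block is solvable with identity weights, and $\rho$ is at least the factor of the first block. We may thus assume $A=\Sigma U$.

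For $Y\succ0$ and $W\succeq0$ put
\[
\Psi(Y,W)=A^{-1}\big[pY^{-1}+\gamma(Y+W)^{-1}\big]^{-1}A^{-T}.
\]
With $B=I$, $X=Y^{-1}$ and $R=W^{-1}$, the MARE reads $Y^{-1}=Q+\Psi(Y,W)^{-1}$. So any $Y,W\succ0$ with $\Psi(Y,W)\succ Y$ define a solvable MARE with $Q\succ0$. The map $\Psi$ is homogeneous of degree one. It is also superadditive, because the parallel sum $(P_1^{-1}+P_2^{-1})^{-1}$ is jointly superadditive \cite{AD}.

Let $Y_0^{-1}$ solve the MARE with $Q=R=I$, so that $\Psi(Y_0,I)\succ Y_0$. With $\Pi=\diag(I_r,0)$ we have $\Psi(I,t^{-2}\Pi)=I+O(t^2)$. For small $t>0$, superadditivity gives
\[
\Psi(I+tY_0,\ t^{-2}\Pi+tI)\succeq I+O(t^2)+t\,\Psi(Y_0,I)\succ I+tY_0 .
\]
Consider the resulting MAREs as $t\to0$. Then $X_\gamma\to I$ and $K=\gamma(X_\gamma+R)^{-1}X_\gamma A\to\gamma\Pi A$. Also $A_K\to\Sigma^{-1}U=A^{-T}$, which is Schur stable, so $\cL$ converges. The limits satisfy $A_K^TA_K+\nu K^TK=I$. The limit of $\cL$ therefore fixes $I$, and $\rho\to1$.

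(b) Put $\varsigma=-1$ if $4$ divides $n$, and $\varsigma=1$ otherwise. Then no root of $\zeta^n=\varsigma$ is purely imaginary. Let $A=aI+Z$, where the nonzero entries of $Z$ are
\[
Z_{i,i+1}=1\ \ (1\le i\le n-2),\qquad Z_{n-1,n}=t,\qquad Z_{n,1}=\varsigma t .
\]
For $t>0$ the eigenvalues of $A$ are $a+t^{2/n}\zeta$ with $\zeta^n=\varsigma$. Let $B$ consist of the last two columns of $I_n$, let $Q=t^2I$, and put $a_0=p^{-1/(2n-2)}>1$.

At $t=0$ the system splits into two controllable single-input systems without eigenvalues on the unit circle. The stabilizing solution of \eqref{dare} with $\Omega=I$ therefore exists and is analytic in $(t,a)$ near $(0,a_0)$. At $t=0$, \eqref{rdi} and Jensen's formula give $S^*S=H=\diag(a^{2n-2},a^2)$ on the circle. Changing the signs of the last state and the second input replaces $t$ by $-t$. Hence, uniformly in $a$ near $a_0$,
\[
H_{11}=a^{2n-2}+O(t^2),\qquad H_{12}=O(t),\qquad H_{22}=a^2+O(t^2).
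\]
Choose $a$ so that $pa^{2n-2}=1-\alpha t^2$, where $\alpha$ is a large constant. Since $pa_0^2<1$, the matrix $R=I-pH$ is positive definite for small $t\ne0$. By \eqref{fix}, the MARE is solvable with $\Omega_\gamma=I$.

The operator $\Delta\mapsto\int V^*\Delta V$ is analytic in $t$, and its spectrum is the same at $t$ and $-t$. At $t=0$, $V$ is diagonal with entries of modulus $1$ and $\sqrt p\,a_0<1$, so $1$ is a simple eigenvalue. This eigenvalue continues as an even analytic function $1+O(t^2)$. By \eqref{V}, $1-\rho=O(t^2)$.

It remains to estimate $\delta$ from \eqref{delta0}. As $t\to0$,
\[
r\ell-\sum_{i\in J}\ln|\lambda_i|^2\to2\big(r(n-1)-|J|\big)\ln a_0 .
\]
Because $n\ge3$, the limit vanishes only for $r=1$ and $|J|=n-1$. In that case let $a+t^{2/n}\zeta$ be the omitted eigenvalue. Since $\det A=a^n+O(t^2)$, the left side equals $2t^{2/n}\operatorname{Re}\zeta/a_0+O(t^{4/n})$. Thus $\delta\ge c\,t^{2/n}$ for some $c>0$, and $1-\rho=O(\delta^n)$. Finally, $\delta\to0$ by Theorem \ref{T2}(b), because $\rho\to1$.
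\epf

\section{Solving the MARE by inexact Q-learning}
For the weights $(Q,\Omega)$, QL estimates from input and state data the kernel
\[
\bH(\Omega)=\begin{bmatrix}\bH_{xx}&\bH_{ux}^T\\ \bH_{ux}&\bH_{uu}\end{bmatrix}
=\begin{bmatrix}Q&0\\0&\Omega\end{bmatrix}+\begin{bmatrix}A&B\end{bmatrix}^TX(\Omega)\begin{bmatrix}A&B\end{bmatrix}.
\]
Its block $\bH_{uu}$ is $H$, and its Schur complement is $X(\Omega)$. We treat QL as a subroutine whose output $\hat\bH$ has relative error at most $\eta$:
\begin{equation}\label{ql}
e^{-\eta}\,\bH(\Omega)\preceq\hat\bH\preceq e^\eta\,\bH(\Omega).
\end{equation}
If $Q\succ0$ and $\eta>0$, any convergent QL scheme achieves this after finitely many inner steps. The algorithm below follows \cite{Yan}, except that the update uses the form \eqref{fix}. This form involves no subtraction, so it preserves positive definiteness and relative accuracy.

\medskip
\noindent\textbf{Algorithm 1}

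\noindent\textbf{Input:} $Q$, $R$, $\gamma$, any $\Omega_0\succ0$, and a threshold $0<\xi\le1$. Set $k=0$.

\noindent\textbf{Step 1:} Run QL with the weights $(Q,\Omega_k)$ to obtain $\hat\bH$ satisfying \eqref{ql}.

\noindent\textbf{Step 2:} Set $\Omega_{k+1}=R+(1-\gamma)\hat\bH_{uu}$ and $\hat X_k=\hat\bH_{xx}-\hat\bH_{ux}^T\hat\bH_{uu}^{-1}\hat\bH_{ux}$.

\noindent\textbf{Step 3:} If $d(\Omega_{k+1},\Omega_k)\le\xi$, return $\hat X_k$. Otherwise increase $k$ by one and go to Step 1.

\noindent\textbf{End.}

\begin{Theorem}\label{T4}
Let $N$ be admissible, for instance as in Theorem \ref{T1}(b) or Theorem \ref{T2}(b), and put $N'=2N/\gamma$.

(a) Suppose that the MARE is solvable, $0<\varepsilon\le1$ and $\eta\le\varepsilon/(4N')$. Then the sequence generated by Steps 1 and 2 satisfies $d_k\le\varepsilon$ for all $k\ge k_*(N',\varepsilon)$. In particular, the algorithm stops if $\eta\le\xi/(8N')$.

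(b) Suppose that $N'(\xi+\eta)<1$ and that the algorithm stops at step $k$. Then the MARE is solvable, and
\[
e^{-t}X_\gamma\preceq\hat X_k\preceq e^tX_\gamma,\qquad t=N'(\xi+\eta)+\eta .
\]
\end{Theorem}
\pf Let $\tilde F(\Omega)=R+pH=p\Omega+\gamma F(\Omega)$. This map is monotone and satisfies the scaling inequality of Lemma \ref{L1}(a). By \eqref{ql}, $d(\Omega_{k+1},\tilde F(\Omega_k))\le\eta$. For $0\le s\le1$,
\begin{equation}\label{scalar}
p+\gamma e^{-s}\le e^{-\gamma s/2},\qquad p+\gamma e^s\ge e^{\gamma s}.
\end{equation}

(a) For $0\le s\le1/N$, \eqref{scalar} gives $\tilde F(\Omega(s))\preceq e^{-\gamma s/2}\Omega(s)$ and $\tilde F(\Omega(-s))\succeq e^{\gamma s/2}\Omega(-s)$. The induction \eqref{sandwich} therefore works with $s=2(\eta+d_0/k)/\gamma$. This proves \eqref{global} with $N'$ in place of $N$, and \eqref{count} follows as before. For termination take $\varepsilon=\xi/2$.

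(b) We have $d(\Omega_k,\tilde F(\Omega_k))\le\xi+\eta$. By \eqref{scalar}, $F(\Omega_k)\preceq e^s\Omega_k$ with $s=(\xi+\eta)/\gamma\le1/N$. So MARE$_{-s}$ is solvable by Lemma \ref{L1}(b), and the MARE is solvable by Lemma \ref{L2}. Now apply the version of \eqref{global} from part (a) to the constant sequence equal to $\Omega_k$, with error $\xi+\eta$. Letting the number of steps tend to infinity gives $d(\Omega_k,\Omega_\gamma)\le N'(\xi+\eta)$. Schur complements are monotone and homogeneous, so \eqref{ql} and Lemma \ref{L1}(a) give the bound on $\hat X_k$.
\epf

\begin{Remark}
Theorem \ref{T4} addresses the concern raised in \cite[Remark 3]{Yan}. Small QL errors do not accumulate, and away from resonance their amplification is bounded in terms of $n$, $\gamma$ and $\delta$. The algorithm runs without knowledge of $\delta$. A lower bound on $\delta$ is needed only to evaluate the guarantees. The counts refer to QL runs, and not to the samples used within a run.
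\end{Remark}

\section{Example}
The following example can be computed in closed form. Let
\[
A=\begin{bmatrix}0&2\\1&0\end{bmatrix},\qquad B=I_2,\qquad R=\gamma\diag(1,\kappa),\qquad Q=qI_2,
\]
and pass to the limit $q\downarrow0$. The eigenvalues are $\pm\sqrt2$, so $\gamma_c=1/2$. The only resonant value above $\gamma_c$ is $3/4$. For $\Omega=\diag(\omega_1,\omega_2)$,
\[
X(\Omega)=\diag\Big(\frac{3\omega_1\omega_2}{4\omega_1+\omega_2},\ \frac{3\omega_1\omega_2}{\omega_1+\omega_2}\Big).
\]
In \cite{Yan}, $\bar\gamma=\beta/(1+\beta)$ with $\beta=\lim_{\omega\to\infty}\lambda_{\max}(B^TX(\omega I)B)/\omega$. Here $\beta=3/2$ and $\bar\gamma=3/5$. The range $1/2<\gamma\le3/5$ is thus covered by Theorem \ref{T2} but not by \cite{Yan}.

At the fixed point, the ratio $t=\omega_1/\omega_2$ satisfies
\[
\kappa t\Big(1-\frac{3\nu}{1+4t}\Big)=1-\frac{3\nu t}{1+t}>0 ,
\]
and $\rho$ is the spectral radius of
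\[
3\nu\begin{bmatrix}(1+4t)^{-2}&4t^2(1+4t)^{-2}\\ (1+t)^{-2}&t^2(1+t)^{-2}\end{bmatrix}.
\]
As $\kappa\to\infty$, we get $t\to\max\{0,(3\nu-1)/4\}$. This gives the following limits, rounded to three digits.
\begin{center}
\begin{tabular}{c|cccc}
$\gamma$&$0.55$&$2/3$&$3/4$&$0.8$\\ \hline
$\lim_{\kappa\to\infty}\rho$&$0.837$&$0.736$&$1$&$0.750$
\end{tabular}
\end{center}
At $\gamma=3/4$ we have $t\sim1/(2\sqrt\kappa)$ and $1-\rho\sim4/\sqrt\kappa$. An ill-conditioned weight therefore makes the iteration arbitrarily slow at $\gamma=3/4$. At $\gamma=0.55$, which is much closer to $\gamma_c$, the convergence factor stays bounded away from one.

\section{Conclusion}
The input-weighting iteration solves every solvable MARE from every positive definite start. Except at the resonant values \eqref{res}, its convergence factor is bounded in terms of the number of states, the parameter $\gamma$ and the unstable eigenvalues. For one input and fixed $\gamma>\gamma_c$, the worst value of $1-\rho$ is asymptotic to $\delta/(\pi\gamma n)$. For several inputs and fixed $n\ge3$ and $\gamma$, the order $\delta^n$ is optimal. The same quantities bound the effect of inexact QL. We have not optimized the constant in Theorem \ref{T2}, and we have not determined which resonances cause slow convergence when the number of inputs is fixed below $n$.

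\end{document}
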